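\documentclass[12pt]{iopart}

\usepackage{iopams}

\newcommand{\vr}{\mathbf{r}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Lower bounds for cluster minimization]{Conditional lower bounds of optimal order for the cluster minimization problem with power-law forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cluster minimization problem asks for the lowest-energy placement of $N$ identical particles on $n$ prescribed sites [A. B. Adib, J. Phys. A {\bf 38}, 8487 (2005)]. Fix an efficiently computable pair potential that has either a repulsive inverse-power or logarithmic core, or an inverse-power tail and a positive core, with rational exponent and coefficient. The Lennard-Jones, Coulomb and Yukawa potentials are examples. It is shown that the problem is W[1]-hard in $N$, even for sites in a plane. Under the exponential time hypothesis there is a constant $\gamma>0$ such that it cannot be solved in time $f(N)\,n^{\gamma N}$ or $2^{\gamma n}$, up to polynomial factors. Exhaustive search is then optimal apart from the constant in the exponent. The hard instances use polynomially many digits. For sums of inverse powers and a logarithm, a subexponential algorithm shows that $n^{o(1)}$ digits of position and energy would not suffice.
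\end{abstract}

\maketitle

This paper is concerned with the time needed to find a ground state of $N$ identical classical particles whose energy is
\begin{equation} \label{U}
  U(\vr_1,\ldots,\vr_N) = \sum_{i<j} u(|\vr_i - \vr_j|).
\end{equation}
We use the discrete formulation of Adib \cite{adib05}, except that the potential $u$ is fixed in advance, which can only make a lower bound stronger:
\begin{quote}
{\tt [CLUSTER MINIMIZATION]} {\em Instance:} A set $S$ of $n$ sites in $\mathbb{R}^3$ with rational coordinates, and an integer $N\le n$. {\em Problem:} Choose $N$ distinct sites of $S$ that minimize Eq.~(\ref{U}).
\end{quote}
Exhaustive search examines at most $\min(n^N,2^n)$ configurations. The question is whether the geometric origin of the energy allows anything substantially better.

NP-hardness does not answer this question, since it says nothing about the rate at which the running time grows. Two finer notions do (see \cite{cygan15} for both). The {\em exponential time hypothesis} (ETH) asserts that for some $\beta>0$, {\tt 3-SAT} with $m$ variables cannot be solved in time $O(2^{\beta m})$ \cite{ipz01}. A problem is {\em W[1]-hard} in $N$ if {\tt CLIQUE} transforms to it with $N$ depending only on the size of the clique sought. This is the standard evidence against algorithms whose running time is a function of $N$ times a fixed polynomial. It separates the number of particles from the number of sites, a distinction stressed in Ref.~\cite{adib05}, where the two had to be tied together by an extra assumption.

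The original hardness proof of Wille and Vennik \cite{wille85} allowed an arbitrary weight for each pair of sites. Adib observed that it does not cover Eq.~(\ref{U}), and gave a proof for a step potential by transformation from the independent set problem for unit disks \cite{adib05}. The reach of that approach is now known. Selecting $N$ disjoint unit balls out of $n$ in dimension $D\ge2$ takes time $n^{O(N^{1-1/D})}$, and this is optimal under ETH \cite{marx14}. The transformation therefore yields the exponent $N^{1/2}$ in the plane and $N^{2/3}$ in space, and no more. For realistic forces, Adamson {\it et al} proved NP-hardness when charges or force-field parameters are part of the instance \cite{adamson21}. For identical particles in the plane, Emmerich proved it for $u=r^{-2}$ \cite{emmerich26}, and Navarro and Emmerich for $u=r^{-1}$ \cite{navarro26}. These two proofs start from independent sets in planar graphs, which also have subexponential algorithms \cite{cygan15}. Emmerich and Atta showed that the problem for $u=r^{-2}$ is W[1]-hard in general metric spaces and has an efficient approximation scheme in the plane, and left the parameterized complexity of the exact planar problem unsettled \cite{atta26}.

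It will be shown here that for power-law forces, exact minimization gains nothing of this kind from low dimension. The rest of the paper has three parts: a statement of the lower bound, its proof, and a discussion of its limitations, which includes an algorithm for low precision.

Call $u$ {\em admissible} if it meets two requirements. First, given a rational $r^2$, the value $u(r)$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the length of $r^2$. Second, there are rationals $s$, $c\neq0$ and $\alpha>0$ such that, near one end of $(0,\infty)$, $u$ is twice continuously differentiable with
\begin{equation} \label{power}
\fl  u'(r) = -c\,r^{-s-1}\,[1+O(r^{\pm\alpha})], \qquad
  u''(r) = c\,(s+1)\,r^{-s-2}\,[1+O(r^{\pm\alpha})],
\end{equation}
in one of the following two senses.
\begin{quote}
{\em Core case:} Eq.~(\ref{power}) holds with the upper sign as $r\to0$, with $s\ge0$ and $c>0$.

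{\em Tail case:} Eq.~(\ref{power}) holds with the lower sign as $r\to\infty$, with $s>0$. Moreover $u(\infty)=0$ and $\liminf_{r\to0}u(r)>0$.
\end{quote}
The core case includes $r^{-s}$ for every rational $s>0$, $-\ln r$, and $\rme^{-r}/r$. The Lennard-Jones potential $r^{-12}-2r^{-6}$ belongs to both cases. Write $|I|$ for the length of an instance.

\medskip\noindent
{\bf Theorem 1.} {\em Let $u$ be admissible, and restrict {\tt CLUSTER MINIMIZATION} to sites in a plane.}

(a) {\em The problem is NP-hard, and W[1]-hard in $N$.}

(b) {\em If ETH holds, there is a constant $\gamma>0$, independent of $u$, such that no algorithm solves it in time $f(N)\,n^{\gamma N}|I|^{O(1)}$ for any function $f$, and none solves it in time $2^{\gamma n}|I|^{O(1)}$.}
\medskip

The proof is a transformation from the following form of the $k$-SUM problem:
\begin{quote}
{\tt [ZERO SUM]} {\em Instance:} Nonempty sets $T_1,\ldots,T_k$ of integers in $[-W,W]$, where $k,W\ge2$. {\em Problem:} Are there $t_a\in T_a$ with $t_1+\cdots+t_k=0$?
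\end{quote}
Its strength comes from its economy. It uses two particles for each set, and one site for each integer plus one for each set.

\medskip\noindent
{\bf Theorem 2.} {\em Let $u$ be admissible. From an instance of {\tt ZERO SUM} one can compute distinct sites in the plane with finite binary coordinates: an ``anchor'' for each $a=1,\ldots,k$, and a site for each pair $(a,t)$ with $t\in T_a$. The time per site is polynomial in $k+\log W$. Call a configuration of $N=2k$ particles {\em regular} if it occupies every anchor and one site $(a,t_a)$ for each $a$. Every regular configuration has energy
\begin{equation} \label{main}
  U = U_0 + J\left[(t_1+\cdots+t_k)^2+\theta\right], \qquad |\theta|\le 1/4,
\end{equation}
where $U_0$ and $J>0$ do not depend on the $t_a$, and $|\log J|$ is polynomially bounded in $k+\log W$. Every other configuration of $N$ particles lies more than $J$ above all regular ones.}
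\medskip

The square in Eq.~(\ref{main}) is the infinite-range antiferromagnet familiar from number partitioning \cite{mertens98}. For $u=-r^2$ such a square is present for algebraic reasons, a fact used by Cevallos, Eisenbrand and Morell to prove NP-hardness for that potential \cite{cevallos18}. For a decaying force the difficulty is to make all pairs couple equally, however different their distances. The sites $(a,t)$ will be small horizontal displacements of one reference point, and such displacements interact like parallel dipoles. Along a line at the ``magic angle'' of magnetic resonance ($54.7^\circ$ for $s=1$), the dipolar coupling vanishes at every distance. Bending the line slightly restores a coupling, and the bend can be chosen to offset the decay of the force. Unwanted one-body terms are then removed by small shifts of the sites, a device also used in Refs.~\cite{emmerich26,navarro26}.

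To prove Theorem 2, we first fix the scales. Constants implied by $O(\cdot)$ depend only on $u$, and ``polynomial'' refers to $k+\log W$. Let $\sigma=\pm1$ be the sign of $c$. Let $\lambda$ be the largest power of two not exceeding $\lambda_0/(kW)^2$, where $\lambda_0>0$ is a sufficiently small constant, and put
\begin{equation} \label{scales}
  \eps=\lambda^{k\lceil s+4\rceil}, \qquad \ell=\eps^2, \qquad
  \textrm{so that} \quad \eps\,\lambda^{-k(s+3)}\le\lambda .
\end{equation}
Lengths will be measured in a unit $R$, and energies in the unit $|c|R^{-s}$. The potential then becomes $v(r)=R^s u(Rr)/|c|$. We choose powers of two $R$ and $\delta$, and a number $B\ge1$, such that for $\ell/2\le r\le1$
\begin{equation} \label{v}
\fl  v'(r)=-\sigma r^{-s-1}[1+O(\eps)], \quad
  v''(r)=\sigma(s+1)r^{-s-2}[1+O(\eps)], \quad |v(r)|\le B,
\end{equation}
and such that
\begin{equation} \label{core}
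  \delta W\le\eps^4, \qquad v(r)\ge N^2B \quad \textrm{for } 0<r\le3\delta W .
\end{equation}

This can be done as follows. In the core case take $R\le\eps^{1/\alpha}$, which gives the two derivative estimates. If $s>0$, integrating Eq.~(\ref{power}) shows that $v(r)$ is within a factor of two of $r^{-s}/s$ for all $r\le1$. Hence we may take $B=O(\ell^{-s})$, and $\delta W$ a small multiple of $\eps^4N^{-2/s}$. If $s=0$, then $v(r)$ is within a factor of two of $\ln[1/(Rr)]$, and we take $B=2\ln[2/(R\ell)]$ and $3\delta W\le\exp(-2N^2B)$. In the tail case take $R\ell/2\ge\eps^{-1/\alpha}$. Since $u(r)\sim(c/s)r^{-s}$ at infinity, we may again take $B=O(\ell^{-s})$, independently of $R$. There are constants $u_0,r_0>0$ with $u\ge u_0$ on $(0,r_0]$. Enlarge $R$ until $R^su_0\ge|c|N^2B$, and take $\delta W\le\min\{\eps^4,r_0/(3R)\}$. In every case $|\log R|$ and $|\log\delta|$ can be kept polynomial.

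Next we describe the bent line. Put $\mu=\sqrt{s+1}$, and let $\vp_a^*$ be the point with abscissa $x=\lambda^a$ on the curve
\begin{equation} \label{curve}
  y=\mu x+\sigma x^{s+3},
\end{equation}
for $a=1,\ldots,k$. These points lie within $O(\lambda)$ of the origin and at least $2\lambda^k$ from each other. Write $V(\vz)=v(|\vz|)$. With $r=|\vz|$ and $\hat\vz=\vz/r$, the Hessian of $V$ is
\[
  H(\vz)=v''(r)\,\hat\vz\hat\vz^{\rm T}+\frac{v'(r)}{r}\,(\mathbf{1}-\hat\vz\hat\vz^{\rm T}).
\]
Let $H^0$ be the same matrix with the $O(\eps)$ terms of Eq.~(\ref{v}) omitted. At $\vz=(X,Y)$ its horizontal entry satisfies
\[
  -H^0_{xx}(\vz)=\sigma\,\frac{(Y-\mu X)(Y+\mu X)}{(X^2+Y^2)^{(s+4)/2}} .
\]
Take $\vz=\vp_a^*-\vp_b^*$ with $a<b$, and put $x=\lambda^a$. Up to factors $1+O(\lambda)$, the quantities $Y-\mu X$, $Y+\mu X$ and $X^2+Y^2$ equal $\sigma x^{s+3}$, $2\mu x$ and $(s+2)x^2$, respectively. The powers of $x$ cancel, and so for {\em every} pair $a<b$
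\begin{equation} \label{kappa}
  -H^0_{xx}(\vp_a^*-\vp_b^*)=\kappa+O(\lambda), \qquad
  \kappa=\frac{2\sqrt{s+1}}{(s+2)^{(s+4)/2}}\in(0,1) .
\end{equation}

Let $\vp_a$ be a point within $\eps$ of $\vp_a^*$ whose coordinates are binary numbers of polynomial length. The $a$th anchor is placed at $\vq_a=\vp_a-(0,\ell)$. The site $(a,t)$ is placed at
\begin{equation} \label{sites}
  \vp_a+\vd_a(t), \qquad \vd_a(t)=(\delta t,\eta_a(t)), \qquad |\eta_a(t)|\le\eps\delta W,
\end{equation}
where the vertical shifts $\eta_a(t)$ are still to be chosen. The sites fall into $2k$ groups: each anchor is a group, and so are the sites $(a,t)$ with a common $a$. Distances within a group are positive and at most $3\delta W$, and distances between groups lie in $[\ell/2,1]$. A configuration that is not regular has two particles in one group. By Eqs.~(\ref{v}) and (\ref{core}) its energy is at least $N^2B-N(N-1)B/2$, whereas a regular configuration has energy at most $N(N-1)B/2$. The difference is at least $NB>1$.

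Consider now a regular configuration, and abbreviate $\vd_a=\vd_a(t_a)$ and $\vp_{ab}=\vp_a-\vp_b$. Let $E_0$ be the energy of the $2k$ reference points $\vp_1,\vq_1,\ldots,\vp_k,\vq_k$. The energy of the configuration is exactly
\begin{equation} \label{split}
  E=E_0+\sum_a\phi_a(\vd_a)+\sum_{a<b}I_{ab},
\end{equation}
where, with $\vy$ running over the reference points other than $\vp_a$,
\begin{eqnarray*}
  \phi_a(\vd)=\sum_{\vy}\left[V(\vp_a+\vd-\vy)-V(\vp_a-\vy)\right], \\
  I_{ab}=V(\vp_{ab}+\vd_a-\vd_b)-V(\vp_{ab}+\vd_a)-V(\vp_{ab}-\vd_b)+V(\vp_{ab}).
\end{eqnarray*}

The function $\phi_a$ depends only on the reference points, so each shift $\eta_a(t)$ can be chosen separately. Put $G=\ell^{-s-1}\ge\eps^{-2}$, and let $\vd=(\xi,\eta)$ with $|\xi|\le\delta W$ and $|\eta|\le\eps\delta W$. Both components are at most $\eps^2\ell$. By Eq.~(\ref{v}), the term $\vy=\vq_a$ therefore contributes $O(\eps^2G)$ to $\partial_\xi\phi_a$ and $-\sigma G[1+O(\eps)]$ to $\partial_\eta\phi_a$. The other reference points are at distance at least $\lambda^k$. Their total contribution to the gradient is $O(k\lambda^{-k(s+1)})$, and by Eq.~(\ref{scales})
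\[
  k\lambda^{-k(s+1)}\le\lambda^{-k(s+3)}\le\lambda/\eps\le\lambda\eps G .
\]
Thus $\partial_\xi\phi_a=O(\lambda\eps G)$ and $\partial_\eta\phi_a=-\sigma G[1+O(\lambda)]$. Since $\phi_a(\mathbf{0})=0$ and $\delta^2t^2\le\eps^4\delta W$, the function
\[
  \psi(\eta)=\phi_a(\delta t,\eta)-\kappa\delta^2t^2/2
\]
satisfies $\psi(\pm\eps\delta W)=\mp\sigma G\eps\delta W[1+O(\lambda)]$. It changes sign on the permitted interval, and we apply bisection. At each midpoint, evaluate $\psi$ to within $\lambda\delta^2/3$, and stop if the result is at most $2\lambda\delta^2/3$ in absolute value. Otherwise the sign of $\psi$ is known and the interval is halved. Because $|\psi'|\le2G$, this stops after polynomially many steps, at a binary number $\eta_a(t)$ for which
\begin{equation} \label{onebody}
  \left|\phi_a(\vd_a(t))-\kappa\delta^2t^2/2\right|\le\lambda\delta^2 .
\end{equation}

It remains to evaluate the couplings, which can be written as
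\[
  I_{ab}=-\int_0^1\!\!\int_0^1 \vd_a^{\rm T}\,H(\vp_{ab}+\tau\vd_a-\tau'\vd_b)\,\vd_b\;\rmd\tau\,\rmd\tau' .
\]
The argument of $H$ stays in a disk of radius $O(\eps)$ about $\vp_a^*-\vp_b^*$, on which $\lambda^k\le|\vz|\le1$. On this disk $H=O(\lambda^{-k(s+2)})$, $H-H^0=O(\eps\lambda^{-k(s+2)})$, and the derivatives of $H^0$ are $O(\lambda^{-k(s+3)})$. Equations (\ref{scales}) and (\ref{kappa}) then give $-H_{xx}=\kappa+O(\lambda)$ throughout the disk. The terms containing a vertical shift are $O(\eps\lambda^{-k(s+2)}\delta^2W^2)=O(\lambda\delta^2W^2)$. Hence
\begin{equation} \label{twobody}
  I_{ab}=\kappa\delta^2t_at_b+O(\lambda\delta^2W^2).
\end{equation}
Inserting Eqs.~(\ref{onebody}) and (\ref{twobody}) in Eq.~(\ref{split}), we obtain
\[
  E=E_0+\frac{\kappa\delta^2}{2}\left[(t_1+\cdots+t_k)^2+O(\lambda k^2W^2)\right].
\]
The error term is $O(\lambda_0)$, and so is at most $1/4$ for small $\lambda_0$. Also $\kappa\delta^2/2<1$, which is less than the gap to the configurations that are not regular. Multiplying all coordinates by $R$ gives Theorem 2 with $U_0=|c|R^{-s}E_0$ and $J=|c|R^{-s}\kappa\delta^2/2$, q.e.d.

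Theorem 1 now follows by standard arguments. If a zero sum exists, Eq.~(\ref{main}) shows that every ground state exhibits one, as does every configuration less than $J/2$ above the ground state. If the problem is instead posed as a comparison with a threshold, any rational within $J/8$ of $U_0+J/2$ will do, and one can be computed in polynomial time.

For part (a), suppose a clique of size $q\ge2$ is sought in a graph with vertices $1,\ldots,\nu$ and at least one edge. Assign distinct powers $w_{ij}\in\{1,\nu,\ldots,\nu^{q^2}\}$ to the ordered pairs $i\ne j$ in $\{1,\ldots,q\}$. For each $i$, form the set of integers $x\sum_{j\ne i}w_{ij}$, where $x$ is a vertex. For each $i<j$, form the set of integers $-xw_{ij}-yw_{ji}$, where $(x,y)$ is an ordered pair of adjacent vertices. In a sum with one term from each set, the coefficient of each $w_{ij}$ is less than $\nu$ in absolute value. The sum therefore vanishes exactly when all coefficients vanish, that is, when the chosen edges join the chosen vertices into a clique. Theorem 2 turns this into a polynomial-time transformation from {\tt CLIQUE} with $N=q(q+1)$.

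For part (b), recall the sparsification lemma \cite{ipz01}: under ETH, {\tt 3-SAT} requires time exponential in the number of variables plus clauses. The textbook transformation to {\tt SUBSET SUM} \cite{sipser97} uses two integers and one decimal place for each variable and each clause. Hence there is a $\beta>0$ such that {\tt SUBSET SUM} with $m$ integers of $O(m)$ digits cannot be solved in time $O(2^{\beta m})$. Put $\gamma=\beta/4$. Using a grouping like that of Ref.~\cite{patrascu10}, divide the integers into $k$ blocks of size at most $\lceil m/k\rceil$. Let $T_a$ be the set of subset sums of block $a$, and subtract the target from every member of $T_1$. Theorem 2 gives an equivalent cluster problem with
\[
  N=2k, \qquad n\le k\,(1+2^{\lceil m/k\rceil}),
\]
in time $n\,m^{O(1)}$. For fixed $k$, an algorithm running in time $f(N)\,n^{\gamma N}|I|^{C}$, with $C\ge1$, would solve {\tt SUBSET SUM} in time $2^{(2\gamma+C/k)m}m^{O(1)}$. This is a contradiction once $k>C/\gamma$. For $k=m$ we have $n\le3m$, and an algorithm running in time $2^{\gamma n}|I|^{O(1)}$ would solve {\tt SUBSET SUM} in time $2^{3\gamma m}m^{O(1)}$, again a contradiction, q.e.d.

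The main limitation of Theorem 1 is precision. The instances just constructed have coordinates with polynomially many digits, and their energies must be resolved to a comparable number of digits. In this respect the theorem does not supersede Ref.~\cite{navarro26}, where NP-hardness holds at inverse-polynomial relative accuracy. A fully exponential lower bound, however, is impossible at low precision.

\medskip\noindent
{\bf Theorem 3.} {\em Let $u$ be a fixed rational linear combination of $\ln r$ and powers $r^{-s}$ with rational $s>0$. Let the sites lie in $\mathbb{R}^D$, with $D=2$ or $3$, and let their coordinates be multiples of $2^{-L}$ in $[0,2^L)$, where $L\ge1$. Then a configuration within $2^{-L}$ of the minimum energy can be found in time $\exp O(L^{D+3}n^{1-1/D})$.}
\medskip

The proof combines the cell decomposition of the fast multipole method \cite{greengard87} with a separator theorem. For $-L\le j\le L$, divide $[0,2^L)^D$ into half-open cubes of side $2^j$. Call those that contain a site the {\em cells} of level $j$. There are $O(nL)$ cells, and each cell of the finest level holds one site. Two distinct cells of one level are said to {\em interact} if they do not touch while their parents do, or if they touch and belong to the finest level. Every pair of sites is covered by exactly one interacting pair of cells. If that pair has level $j$, the squared distance between the sites lies in $[4^j,16D\cdot4^j]$.

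Expand $u$, as a function of $r^2$, about the right endpoint of this interval. The series converges geometrically on the interval, with a prefactor $2^{O(L)}$. Since $n\le4^{DL}$, a rational polynomial in $r^2$ of degree $g=O(L)$ approximates $u$ there to within $2^{-L}/n^2$. Replacing $u$ by these polynomials changes the energy of any configuration by at most $2^{-L}/2$, so it suffices to minimize the modified energy exactly.

Attach to each cell a variable, its {\em moment vector}. For each monomial of degree at most $2g$ in the coordinates, this vector lists the sum of that monomial over the occupied sites of the cell. It consists of $O(L^D)$ numbers of $O(L^2)$ digits, and so ranges over $\exp O(L^{D+2})$ values. The modified energy is a sum, over interacting pairs, of bilinear forms in the two moment vectors. An assignment of vectors comes from a configuration exactly when three kinds of constraint hold: the vector of a finest cell is zero or that of its site, the vector of any other cell is the sum of those of its children, and the zeroth moment of the largest cell is $N$.

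Surround each cell of level $j$ by the concentric ball of radius $2^{j+1}\sqrt D$. The cells occurring in any one constraint or energy term have pairwise intersecting balls, and no point lies in more than $O(L)$ balls. Miller {\it et al} proved that if no point of $\mathbb{R}^D$ lies in more than $p$ of $M$ balls, then removing $O(p^{1/D}M^{1-1/D})$ of the balls splits the rest into two mutually disjoint families of at most $M(D+1)/(D+2)$ balls each \cite{miller97}. Applied recursively, this shows that our intersection graph has treewidth $w=O(Ln^{1-1/D})$. A tree decomposition of width $O(w)$ can be found in time $2^{O(w)}$ times a polynomial, and every clique lies in one of its bags \cite{cygan15}. Dynamic programming over the assignments to the bags then minimizes the modified energy in time $\exp O(wL^{D+2})$, q.e.d.

For the Lennard-Jones or Coulomb potential, then, the problem with $L$ digits of position and energy is solvable in time $\exp(n^{2/3+o(1)})$ when $L=n^{o(1)}$. Under ETH it requires time $2^{\Omega(n)}$ when $L$ is a sufficiently large power of $n$. Where the change takes place is not determined here.

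Some other limitations should be noted. The constant $\gamma$ is not explicit. For fixed $k\ge3$ and integers of polynomial magnitude, the transformation of Theorem 2 takes nearly linear time. The conjecture that {\tt ZERO SUM} needs time $n^{\lceil k/2\rceil-o(1)}$ would therefore give the exponent $\lceil N/4\rceil$ for even $N\ge6$, against $N$ for exhaustive search. As in Ref.~\cite{adib05}, the sites are chosen freely and do not fill a lattice. The clusters they support are extremely compressed in the core case and extremely dilute in the tail case, so the result says nothing about typical clusters in free space. The plane cannot in general be replaced by a line, where inverse-power repulsion admits a polynomial algorithm (see \cite{navarro26} and references therein). Some condition on $u$ is also needed, since the planar problem for $u=r^2$ is polynomial \cite{aggarwal91}. The most prominent potential not covered is that of Morse, which has a bounded core and an exponential tail, and it would be interesting to know whether it admits an $n^{o(N)}$ algorithm.

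To summarize, particles arranged along a slightly bent magic-angle line interact like an infinite-range antiferromagnet. For every admissible potential this gives a transformation from {\tt ZERO SUM} to planar {\tt CLUSTER MINIMIZATION} with two particles per summand. The problem is consequently W[1]-hard in the number of particles, which answers the planar question left open in Ref.~\cite{atta26}. Under ETH, the NP-hardness of Ref.~\cite{adib05} is strengthened to the lower bounds $n^{\Omega(N)}$ and $2^{\Omega(n)}$, and exhaustive search shows that only the constants in these exponents can be improved.

\end{document}
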